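# Dynamics of the Projective Adaptive Resonance Theory Model: A Short Proof of the Corrected Cao–Wu Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Wu derived the projective adaptive resonance theory (PART) clustering algorithm from a theorem on a singularly perturbed network with step signal functions and a unique largest bottom-up input. This paper gives a short, self-contained proof of that theorem. An invariant interval bounds the input to the prospective winner from below, whatever the clustering layer does, so competition and learning can be treated separately. The printed statement needs three adjustments, each shown to be unavoidable. The conclusions about discarded dimensions require a positive weight threshold, unless there is nothing to discard. The top-down learning formula requires both activation time constants to tend to zero. In one borderline case, the learning time constant must be chosen after that of the input layer.**

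***Index Terms*—Adaptive resonance theory, differential inequalities, neural networks, subspace clustering, winner-take-all.**

## I. Introduction

CLUSTERS in high dimensional data are often visible in only a few coordinates, and these coordinates vary from one cluster to another. CLIQUE [2] looks for such clusters among the dense cells of a grid. PROCLUS [1] improves a set of medoids iteratively, given the number of clusters and their average dimension.

A neural approach comes from adaptive resonance theory (ART), due to Grossberg [9] and developed by Carpenter and Grossberg [6]; see [3] for a survey. An input layer $F_1$ drives a competitive layer $F_2$, and the winning $F_2$ node learns the input. In the projective version PART of Cao and Wu [4], an $F_1$ node signals to an $F_2$ node only if its output is close to the corresponding template entry and its bottom-up weight exceeds a threshold $\zeta$. Later variants handle categorical data [7] or replace this mechanism by adaptive transmission delays [11], [8].

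The PART algorithm relies on four properties of a learning trial.

a) The $F_2$ node with the largest input is the only one to become active.

b) No selective output signal switches during the trial.

c) The winner's weights obey explicit learning formulae.

d) The set of dimensions attached to a cluster never grows.

These are the content of the main theorem of Cao and Wu [5, Theorem 3.2], which assumes step signal functions, suitable thresholds, a unique largest input and small time constants. The proof in [5] is the only one we know for this model. The analysis in [11] concerns a different system of delay equations and is not compared here.

The proof in [5] has to deal with an apparent circle. The winner stays active because its signals persist, and the signals are shown to persist using the equations of an active winner. Cao and Wu first analyze an auxiliary network with constant inputs and prove a five-case lemma about $F_1$. They then continue three families of inequalities simultaneously in time.

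We show that the circle can be avoided. A template entry never leaves the interval spanned by its initial value and the outputs it receives, *regardless of when its node is active*. Hence the signals that are initially on stay on, and the winner's input is bounded below before anything is known about the competition. This removes both the auxiliary network and the simultaneous continuation. A monotonicity remark replaces the five cases.

Several ideas are retained from [5]: the inequalities (45) and (46) there, the linear comparisons between winner and losers, and the race between a fast weight and a slow template. All are derived afresh, and no result of [5] is assumed.

Read literally, [5, Theorem 3.2] is false in some cases. Its conclusions on discarded dimensions fail for $\zeta=0$, and its top-down formula neglects the time needed to select the winner. Also, its smallness conditions cannot always be imposed independently. We prove all its conclusions with these points corrected.

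Section II sets up the model, Section III states the theorem, and Section IV proves it. Section V shows that the corrections are necessary and that solutions exist. The Appendix contains a two-dimensional example. The proof of the theorem uses neither Section V nor the Appendix.

## II. Dynamic Model of PART

Let $\Lambda_1=\{1,\dots,m\}$ index the $F_1$ nodes and $\Lambda_2=\{m+1,\dots,p\}$ the committed $F_2$ nodes. Throughout, $i\in\Lambda_1$ and $j\in\Lambda_2$. The activations $x_i,x_j$, bottom-up weights $z_{ij}$ and top-down weights (templates) $z_{ji}$ satisfy

$$\epsilon_1\dot x_i=-x_i+I_i,\tag{1}$$

$$\epsilon_2\dot x_j=-x_j+(1-Ax_j)\,[g(x_j)+T_j]-(B+Cx_j)\sum_{k\in\Lambda_2\setminus\{j\}}g(x_k),\tag{2}$$

$$\delta\dot z_{ij}=f_2(x_j)\Big[(1-z_{ij})Lh_{ij}-z_{ij}\sum_{k\in\Lambda_1\setminus\{i\}}h_{kj}\Big],\tag{3}$$

$$\gamma\dot z_{ji}=f_2(x_j)\,[f_1(x_i)-z_{ji}].\tag{4}$$

Equation (1) holds for $t\ge-1$ and the others for $t\ge0$. The bottom-up inputs and selective output signals are

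$$T_j=D\sum_{i}z_{ij}h_{ij},\qquad 
h_{ij}=\begin{cases}1,&\text{if }|f_1(x_i)-z_{ji}|\le\sigma\text{ and }z_{ij}>\zeta,\\0,&\text{otherwise.}\end{cases}\tag{5}$$

We call the first inequality in (5) the *similarity test*. The inputs $I_i$ are constant, the numbers $\epsilon_1,\epsilon_2,\delta,\gamma,D,L,\sigma$ are positive, and

$$0\le\zeta<w:=\frac{L}{L-1+m}.\tag{6}$$

The standing assumptions are those of [5].

**(H1).** $A=1$, $B=0$ and $C>0$.

**(H2).** $f_1:\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz with constant $M$.

**(H3).** $g$ and $f_2$ are the indicator functions of $[\theta,\infty)$ and $[\eta,\infty)$, respectively.

We also fix constants

$$0<T_{\min}\le Dw,\qquad T_{\max}\ge Dmw.\tag{7}$$

Positivity of $T_{\min}$ is tacit in the statement in [5] and is used in Step 2 of the proof there.

Since the right-hand sides are discontinuous, we specify what a solution is. It is a continuous function whose *right derivative*, denoted by a dot, satisfies the equations at every time. This matches the use of the equations at switching times in [5]. Recall that a continuous function with nonnegative (positive) right derivative on an interval is nondecreasing (increasing) there. In particular, integrating factors can be used as usual.

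All constants other than $\epsilon_1,\epsilon_2,\delta$ are fixed, as are the initial values $x_i(-1)$, $x_j(0)$, $z_{ij}(0)$ and $z_{ji}(0)$. For small $\epsilon_1$, the numbers $h_{ij}(0)$ and $T_j(0)$ do not depend on $\epsilon_1$ (Lemma 4.1), and hypotheses on them refer to these values. The set of dimensions of node $j$ is

$$D_j(t)=\{i: z_{ij}(t)>\zeta\}.$$

## III. Main Results

Our tool is a standard one-dimensional invariance principle, in the spirit of Nagumo [10].

**Lemma 3.1:** Let $-\infty\le a<b<\infty$. Let $y$ be continuous on $[s,t]$ and right differentiable on $[s,t)$, with $\dot y\ge0$ whenever $a<y<b$. If $y(s)>a$, then $y(t)\ge\min\{y(s),b\}$.

*Proof:* Put $q=\min\{y(s),b\}$. If $y(t)<q$, choose $q'$ with $\max\{a,y(t)\}<q'<q$. Let $t_2$ be the first time at which $y=q'$, and $t_1$ the last earlier time at which $y=q$. Then $\dot y\ge0$ on $(t_1,t_2)$ although $y(t_2)<y(t_1)$, which is impossible. ∎

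The labels below follow those of [5, Theorem 3.2].

**Theorem 3.2:** Consider (1)–(7) under (H1)–(H3), with

$$\frac{T_{\max}}{1+T_{\max}+C}<\theta<\frac{T_{\min}}{1+T_{\min}},\qquad \theta\le\eta<\frac{1+T_{\min}}{2+T_{\min}}.\tag{8}$$

Suppose that $J\in\Lambda_2$ satisfies

$$\begin{gathered}T_{\min}\le T_J(0)\le T_{\max},\qquad 0\le x_J(0)<\theta,\\ 0\le T_j(0)<T_J(0),\qquad 0\le x_j(0)\le x_J(0)\qquad(j\ne J),\end{gathered}\tag{9}$$

and put $X=\{i:h_{iJ}(0)=1\}$. There is $\epsilon^*>0$ such that, for $\epsilon_1,\epsilon_2\le\epsilon^*$, every solution has the following properties.

**a)** For every $\delta>0$:

- **(i)** If $j\ne J$, then $x_j(t)<\theta$ and $f_2(x_j(t))=0$ for all $t\ge0$.
- **(ii)** There is $T\in(0,1)$ such that $x_J<\eta$ and $f_2(x_J)=0$ on $[0,T)$, while $x_J\ge\eta$ and $f_2(x_J)=1$ on $[T,\infty)$. Moreover, $T=c\epsilon_2$ with $c$ independent of $\epsilon_1,\epsilon_2,\delta$.
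- **(iiia)** The signal $h_{ij}$ is constant if $j\ne J$ or $i\in X$.
- **(iva)** If $j\neq J$, then $z_{ij}$ and $z_{ji}$ are constant. The template $z_{Ji}(t)$ does not depend on $\delta$, tends to $f_1(I_i)$ as $t\to\infty$, and satisfies

$$\lim_{\epsilon_1\to0}z_{Ji}(1)=(1-\alpha_T)z_{Ji}(0)+\alpha_Tf_1(I_i),\qquad\alpha_T=1-e^{-(1-T)/\gamma},\tag{10}$$

$$\lim_{\epsilon_1,\epsilon_2\to0}z_{Ji}(1)=(1-\alpha)z_{Ji}(0)+\alpha f_1(I_i),\qquad\alpha=1-e^{-1/\gamma}.\tag{11}$$

- **(va)** If $j\ne J$, then $D_j(t)=D_j(0)$ for all $t\ge0$.
- **(vb)** If $t_2\ge t_1\ge0$, then $D_J(t_2)\subseteq D_J(t_1)$.

**b)** Suppose in addition that

$$\zeta>0\quad\text{or}\quad D_J(0)=X.\tag{12}$$

Then there is $\delta^*>0$ such that for $\delta\le\delta^*$:

- **(iiib)** All the signals $h_{ij}$ are constant on $[0,\infty)$.
- **(ivb)** The winner's bottom-up weights satisfy

$$\lim_{t\to\infty}z_{iJ}(t)=\lim_{\delta\to0}z_{iJ}(1)=\bar z_i:=\begin{cases}L/(L-1+|X|),&i\in X,\\0,&i\notin X.\end{cases}\tag{13}$$

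- **(vc)** $D_J(t)=X$ for all $t\ge1$.

The number $\delta^*$ is independent of $\epsilon_2$. It is also independent of $\epsilon_1$, unless $|f_1(I_i)-z_{Ji}(0)|=\sigma$ for some $i\in D_J(0)\setminus X$.

The proof occupies Section IV.

**Remark 3.3:** Items (i)–(ii), (iii), (iv) and (v) give properties a), b), c) and d) of Section I, respectively. There are three differences from the printed theorem.

1. Formula (33) of [5] is (11) with only $\epsilon_1\to0$. Since $T>0$, (10) shows that this version is false whenever $z_{Ji}(0)\ne f_1(I_i)$.
2. Condition (12) is absent from [5]. Part b) fails whenever (12) does, by Proposition 5.1 a).
3. The order in which the small parameters are chosen is not specified in [5]. Proposition 5.1 b) shows that $\delta^*$ must depend on $\epsilon_1$ in the case where we allow it to.

In the other direction, part a) needs no smallness of $\delta$.

## IV. Proof of Main Theorem

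We first bound $T_J$ from below without using (2). This bound decides the competition. We then show that a lost dimension is never regained, and that a mismatched dimension is lost before its template can catch up with the input. The learning formulae come from scalar linear equations.

Write $u_i(t)=f_1(x_i(t))$ and $M_i=M|x_i(-1)-I_i|$. By (1),

$$u_i(t)=U_i\Big(\frac{t+1}{\epsilon_1}\Big),\qquad U_i(s)=f_1\big(I_i+(x_i(-1)-I_i)e^{-s}\big),$$

and so

$$|u_i(t)-f_1(I_i)|\le M_ie^{-(t+1)/\epsilon_1}.\tag{14}$$

**Lemma 4.1:** For all sufficiently small $\epsilon_1$ and all $i,j$:

a) whether $|u_i(t)-z_{ji}(0)|\le\sigma$ holds depends neither on $t\ge0$ nor on $\epsilon_1$;

b) on $[0,\infty)$, the function $u_i$ has oscillation at most $\sigma$ and Lipschitz constant less than $\sigma/\gamma$.

*Proof:* Since $U_i$ is monotone, $\{s:|U_i(s)-z_{ji}(0)|\le\sigma\}$ is an interval. It therefore contains either all large $s$ or no large $s$, which gives a). The two quantities in b) are at most $M_ie^{-1/\epsilon_1}$ and $M_i\epsilon_1^{-1}e^{-1/\epsilon_1}$, and both bounds tend to $0$. ∎

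*Proof of Theorem 3.2:* By (8),

$$\kappa:=\min\{T_{\min}-(1+T_{\min})\theta,\ \ 1+T_{\min}-(2+T_{\min})\eta\}>0.$$

Choose $\epsilon^*\le\kappa/2$ so that Lemma 4.1 holds for $\epsilon_1\le\epsilon^*$. Equations (3), (4) and Lemma 4.1 a) show that a node is frozen until it is activated:

**(F)** If $x_j<\eta$ on $[0,t)$, then all $z_{ij}$, $z_{ji}$, $h_{ij}$ and $T_j$ are constant on $[0,t]$.

With $r=\sum_kh_{kJ}\le m$, equation (3) for node $J$ reads

$$\delta\dot z_{iJ}=f_2(x_J)\cdot\begin{cases}L-(L-1+r)z_{iJ},&h_{iJ}=1,\\-rz_{iJ},&h_{iJ}=0.\end{cases}\tag{15}$$

**Step 1) Signals that are on stay on.** The only information about $x_J$ used in this step is that $f_2(x_J)\ge0$.

Let $K_i$ be the smallest closed interval containing $z_{Ji}(0)$ and all $u_i(t)$, $t\ge0$. By (4), $\dot z_{Ji}\ge0$ below $K_i$ and $\dot z_{Ji}\le0$ above it. Lemma 3.1, applied to $\pm z_{Ji}$, gives $z_{Ji}(t)\in K_i$ for all $t\ge0$.

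Let $i\in X$. By Lemma 4.1, any two of the points defining $K_i$ are within $\sigma$ of each other. Thus $K_i$ has length $|K_i|\le\sigma$, and the similarity test is passed at all times. Whenever $\zeta<z_{iJ}<w$, we therefore have $h_{iJ}=1$ and, by (15), $\dot z_{iJ}\ge0$. Lemma 3.1 yields

$$z_{iJ}(t)\ge\min\{z_{iJ}(0),w\}>\zeta,$$

so $h_{iJ}\equiv1$. The set $X$ is nonempty because $T_J(0)>0$, and every term of $T_J$ is nonnegative. Hence, for all $t\ge0$, we have $r(t)\ge1$ and

$$T_J(t)\ge D\sum_{i\in X}\min\{z_{iJ}(0),w\}\ge\min\{T_J(0),Dw\}\ge T_{\min}.\tag{16}$$

**Step 2) Node $J$ wins.** Let $t^*\in(0,\infty]$ be the first time at which some $x_j$ with $j\ne J$ reaches $\theta$. On $[0,t^*)$ node $J$ receives no inhibition. By (16), whenever $x_J<\eta$ there,

$$\epsilon_2\dot x_J\ge-x_J+(1-x_J)[g(x_J)+T_{\min}]\ge\kappa.\tag{17}$$

Lemma 3.1 then gives

$$x_J(t)\ge\min\{x_J(s),\eta\}\qquad(0\le s\le t<t^*).\tag{18}$$

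Suppose that $t^*<\infty$, and take $j\ne J$ with $x_j(t^*)=\theta$. By (F), $T_j$ is constant on $[0,t^*]$.

If $x_J(s)\ge\theta$ for some $s<t^*$, then $g(x_J)=1$ on $[s,t^*)$ by (18). On this interval,

$$\epsilon_2\dot x_j=T_j-(1+T_j+C)x_j.$$

So $x_j(t^*)$ lies between $x_j(s)$ and $T_j/(1+T_j+C)$. Both are less than $\theta$, the latter by (8) and (9).

Otherwise all $F_2$ activations are below $\theta$ on $[0,t^*)$, and $T_J$ is constant there too. The difference $v=x_J-x_j$ satisfies $v(0)\ge0$ and

$$\epsilon_2\dot v+(1+T_J)v=(T_J-T_j)(1-x_j)>0.$$

So $x_j(t^*)<x_J(t^*)\le\theta$.

Both alternatives contradict $x_j(t^*)=\theta$. Thus $t^*=\infty$, which is (i). With (F) and Step 1, this also gives (iiia), (va) and the first assertion of (iva).

Since $0\le x_J(0)<\eta<1$, (17) shows that $x_J$ increases to $\eta$ in a time $T$ with $0<T<\epsilon_2/\kappa\le1/2$. By (18) it never falls below $\eta$ again. On $[0,T]$ the input $T_J$ is constant by (F), so separation of variables gives

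$$T=\epsilon_2\int_{x_J(0)}^{\eta}\frac{dx}{-x+(1-x)[g(x)+T_J(0)]}.\tag{19}$$

This proves (ii). Equation (4) now yields, for $t\ge T$,

$$z_{Ji}(t)=e^{-(t-T)/\gamma}z_{Ji}(0)+\frac1\gamma\int_T^te^{-(t-s)/\gamma}u_i(s)\,ds.\tag{20}$$

The rest of (iva) follows from (14), (19) and (20).

**Step 3) A lost dimension is not regained.** If (vb) fails, there are $i$ and $s$ such that $z_{iJ}(s)=\zeta$ and $z_{iJ}>\zeta$ just after $s$. Then $\dot z_{iJ}(s)\ge0$, and $s\ge T$ by (F). But $h_{iJ}(s)=0$, so

$$\delta\dot z_{iJ}(s)=-r(s)\zeta.$$

For $\zeta>0$ this is already a contradiction.

For $\zeta=0$ it says that $\dot z_{iJ}(s)=0$. The outcome of the similarity test at any time $s\ge T$ persists for a short while. This follows from continuity unless $|u_i(s)-z_{Ji}(s)|=\sigma$. In that case $z_{Ji}$ moves toward $u_i$ with speed $\sigma/\gamma$, which exceeds the Lipschitz constant of $u_i$.

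If the test fails at $s$, then by (15) $z_{iJ}$ decreases just after $s$ and cannot be positive. If it is passed, then $\delta\dot z_{iJ}(t)\to L$ as $t\downarrow s$, which forces $\dot z_{iJ}(s)=L/\delta\ne0$. Both are contradictions. This proves (vb) and completes part a).

**Step 4) Mismatched dimensions are lost in time.** Assume (12). If $i\notin D_J(0)$, then (vb) gives $i\notin D_J(t)$ and $h_{iJ}(t)=0$ for all $t$.

Now let $i\in D_J(0)\setminus X$, so that $\zeta>0$ by (12). By Lemma 4.1 a) and compactness, there is $\mu_i>0$ with

$$|u_i(t)-z_{Ji}(0)|\ge\sigma+\mu_i\qquad(0\le t\le1).\tag{21}$$

Choose $\tau_i\in(0,1/2]$ with $\tau_i|K_i|/\gamma<\mu_i$. The template $z_{Ji}$ is at rest until $T$, and by Step 1 its speed is at most $|K_i|/\gamma$. So the similarity test fails, and $h_{iJ}=0$, throughout $[0,T+\tau_i]\subset[0,1)$.

On $[T,T+\tau_i]$, (15) and $r\ge1$ give $z_{iJ}(t)\le z_{iJ}(0)e^{-(t-T)/\delta}$. Hence $i\notin D_J(T+\tau_i)$ provided that

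$$\delta\le\frac{\tau_i}{\ln\big(z_{iJ}(0)/\zeta\big)}.\tag{22}$$

By (vb), $i\notin D_J(t)$ and $h_{iJ}(t)=0$ from then on. Let $\delta^*$ be the least of the bounds (22), or any positive number if $D_J(0)=X$. Together with Step 1 and (iiia), this proves (iiib) and (vc).

Consequently $r\equiv|X|$, and (15) gives

$$z_{iJ}(t)=\bar z_i+(z_{iJ}(0)-\bar z_i)e^{-\lambda_i(t-T)/\delta}\qquad(t\ge T),\tag{23}$$

where $\lambda_i=L-1+|X|$ for $i\in X$ and $\lambda_i=|X|$ otherwise. Since $\lambda_i>0$, and $T<1$ does not depend on $\delta$, (13) follows.

Finally, (22) does not involve $\epsilon_2$. If $|f_1(I_i)-z_{Ji}(0)|\ne\sigma$, then for $\epsilon_1=\epsilon^*$ we can choose $\mu_i$ so that (21) holds on all of $[0,\infty)$. Decreasing $\epsilon_1$ only shrinks $u_i([0,\infty))$ and $K_i$. The same $\mu_i$ and $\tau_i$ therefore serve for every $\epsilon_1\le\epsilon^*$. ∎

## V. Discussions

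The restrictions in part b) come from the model itself, as the next result shows.

**Proposition 5.1:** Assume the hypotheses of Theorem 3.2 a), and let $i\in D_J(0)\setminus X$.

a) If $\zeta=0$, then for every $\delta>0$ we have $h_{iJ}(t)=1$ for all large $t$, and $\liminf_{t\to\infty}z_{iJ}(t)>0$. Thus (iiib), (ivb) and (vc) all fail.

b) If $|f_1(I_i)-z_{Ji}(0)|=\sigma$, then for fixed $\delta$ and $\epsilon_2$, (iiib) fails for all sufficiently small $\epsilon_1$.

*Proof:* a) While $z_{iJ}>0$, (15) gives $\delta\dot z_{iJ}\ge-(L+m)z_{iJ}$, so $z_{iJ}$ never reaches $0$. By (iva) and (14), $u_i-z_{Ji}\to0$. Hence $h_{iJ}=1$ from some time $s$ on, and Lemma 3.1 gives $z_{iJ}(t)\ge\min\{z_{iJ}(s),w\}>0$ for $t\ge s$.

b) Fix $t>T$ with $z_{iJ}(0)e^{-|X|(t-T)/\delta}>\zeta$. By (14) and (20),

$$\lim_{\epsilon_1\to0}|u_i(t)-z_{Ji}(t)|=\sigma e^{-(t-T)/\gamma}<\sigma.$$

So the similarity test is passed at $t$ for all small $\epsilon_1$. If (iiib) held for such an $\epsilon_1$, then (23) would hold and give $z_{iJ}(t)>\zeta$. This would make $h_{iJ}(t)=1\ne h_{iJ}(0)$. ∎

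The limit $\delta\to0$ in (13) uses constancy of the signals only on $[0,1)$. It therefore survives without (12) if no signal switches before time $1$. The Appendix shows that it can fail otherwise.

Like [5], Theorem 3.2 describes a given solution. The following result ensures that neither the theorem nor Proposition 5.1 is vacuous.

**Proposition 5.2:** Under the hypotheses of Theorem 3.2 a), a solution exists for all $t\ge0$.

*Proof:* Define $T$ by (19). Keep the weights of the nodes $j\ne J$ constant, keep those of $J$ constant until $T$, and define $z_{Ji}$ afterwards by (20).

The set of times $t\ge T$ at which $|u_i-z_{Ji}|\le\sigma$ is closed, and it is nonempty because $u_i-z_{Ji}\to0$. By the speed comparison in Step 3, it contains a right neighborhood of each of its points. It is therefore a half-line $[t_i,\infty)$.

From time $T$ on, solve (15) with $f_2=1$ and with the signals held fixed, reevaluating them by (5) at each of the finitely many times $t_i$. Between reevaluations no similarity test changes. A weight whose signal is on relaxes toward a value at least $w$, so it stays above $\zeta$. A weight that is at most $\zeta$ relaxes toward $0$, so it stays at most $\zeta$. The held signals therefore agree with (5) at all times, and (16) holds.

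Next solve (2) for $x_J$ without inhibition, switching $g(x_J)$ on when $x_J$ reaches $\theta$. For $j\ne J$, solve the linear equation obtained from (2) by putting $g(x_k)=0$ for all $k\ne J$. The estimates of Step 2 show that $x_J$ never returns below $\theta$, that $x_J\ge\eta$ exactly on $[T,\infty)$, and that $x_j<\theta$ for $j\ne J$. All the assumed values of $g$ and $f_2$ are thus the true ones. ∎

The value $\zeta=0$ is the one suggested in [5, Table I]. It causes no difficulty in the discrete algorithm, which sets discarded weights exactly to zero. In the differential equations these weights only decay exponentially, so a positive threshold is needed to discard a dimension.

## Appendix: An Example

Take $m=2$, a single committed node $J$, $f_1(x)=x$, and

$$L=2,\quad C=3,\quad D=\sigma=\gamma=1,\quad\theta=\eta=\tfrac13,\quad T_{\min}=\tfrac23,\quad T_{\max}=\tfrac43.$$

Then $w=2/3$, and (7) and (8) hold. Let $x_J(0)=0$ and $I_1=x_1(-1)=0$, and let $z_{iJ}(0)=2/3$ and $z_{Ji}(0)=0$ for $i=1,2$. These are the weights that the PART algorithm assigns to a new node learning the pattern $(0,0)$.

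In both cases below, $X=\{1\}$, $D_J(0)=\{1,2\}$ and $T_J(0)=2/3$, so (9) holds. By (19), $T=\frac35\epsilon_2\ln6$, which is less than $1/2$ for $\epsilon_2\le\epsilon^*$.

*Case A: Zero threshold.* Let $\zeta=0$ and $I_2=x_2(-1)=3/2$. Then $u_2-z_{J2}=\frac32e^{-(t-T)}$ for $t\ge T$. So $h_{2J}$ switches on at time $T+\ln\frac32<1$, whatever $\delta$ is. Afterwards both bottom-up weights obey $\delta\dot z=2-3z$. Hence

$$\lim_{\delta\to0}\big(z_{1J}(1),z_{2J}(1)\big)=\big(\tfrac23,\tfrac23\big),$$

whereas formula (32) of [5] predicts $(1,0)$.

*Case B: Borderline mismatch.* Let $\zeta=1/3$, $I_2=1$ and $x_2(-1)=2$. Then $u_2(0)=1+e^{-1/\epsilon_1}>\sigma$, while $|f_1(I_2)-z_{J2}(0)|=\sigma$. Thus the situation of Proposition 5.1 b) occurs, and no choice of $\delta^*$ works for all small $\epsilon_1$.
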